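\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Near-Optimal Learning of Massart Generalized Linear Models Based on Posterior Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner facing label noise rarely knows how the noise depends on the input. In a Massart generalized linear model, an adversary sets the flipping probability of every point, subject to a bound that decreases, through a link function, with the distance from a hidden hyperplane. For margin $\gamma$ and excess error $\epsilon$, the best known efficient learner uses $\tilde O(\gamma^{-2}\epsilon^{-4})$ examples, must be given the link, and allows no misspecification. Its authors left all three limitations as open problems. In this paper, we remove them with a single algorithm. Following the posterior maximization approach to label noise, we estimate the noisy posterior without modeling the noise, and threshold it afterwards. This posterior cannot be learned accurately, but we show that a small family of stationarity conditions of the training objective already makes the decision robust. We obtain a halfspace from $\tilde O(\gamma^{-2}\epsilon^{-2})$ examples, which is optimal up to logarithmic factors, for every unknown monotone link. Misspecification $\zeta$ adds only $\zeta$ to the error. Additional class-conditional noise can be corrected at test time. Finally, a preconditioned variant has complexity polynomial in the dimension, in $1/\epsilon$, and in $\log(1/\gamma)$.
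\end{abstract}

\section{Introduction}

Annotators make more mistakes on examples near the decision boundary, but their mistakes seldom follow an exact formula. The Massart generalized linear model (GLM) of Chen et al.~\cite{ckmy} describes this situation. The label $y$ of a point $\x$ satisfies
\begin{equation}
\label{eq:glm}
\Prob\bigl[y\neq\sign(\w^*\!\cdot\x)\,\big|\,\x\bigr]\le\frac{1-\sigma_0(|\w^*\!\cdot\x|)}{2}+\zeta ,
\end{equation}
where $\w^*$ is a unit vector, the link $\sigma_0:[0,1]\to[0,1]$ is nondecreasing, and $\zeta\ge0$ is the misspecification. Below this bound, the noise is arbitrary. A constant link gives ordinary Massart noise~\cite{mn}, and a sigmoidal link gives a semi-random form of logistic regression. The benchmark is the error of $\w^*$ in the unperturbed model,
\begin{equation}
\opt\triangleq\tfrac12\E\bigl[1-\sigma_0(|\w^*\!\cdot\x|)\bigr].
\end{equation}
Statistical query lower bounds indicate that efficient learners cannot improve on this benchmark in general, even for a constant link~\cite{dk,nt}.

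Chandrasekaran et al.~\cite{ckst} reach error $\opt+\epsilon$ on data with margin $\gamma$ from $\tilde O(\gamma^{-2}\epsilon^{-4})$ examples, when $\sigma_0$ is known and $\zeta=0$. For a constant link they need only $\tilde O(\gamma^{-2}\epsilon^{-2})$. They ask whether the extra factor $\epsilon^{-2}$ can be removed, whether their guarantees extend to an unknown link, and whether improved guarantees are possible for $\zeta>0$. We are not aware of a later answer to any of these questions.

We answer all three positively. Our starting point is the analysis of $f$-divergence based posterior maximization learning ($f$-PML) by Novello and Tonello~\cite{source}. They observe that training may ignore the noise. It then estimates the noisy posterior, whose maximizer is unchanged by symmetric noise and can be corrected at test time under class-conditional noise. Their argument assumes that training reaches the exact noisy posterior. Under \eqref{eq:glm} this is out of reach, because the adversary chooses that posterior point by point. Our main step is to identify a much weaker property that supports the same conclusion and can be enforced from few examples.

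Our contributions are the following.
\begin{itemize}
\item We give an efficient learner that outputs a halfspace of error at most $\opt+\zeta+\epsilon$ from $\tilde O(\gamma^{-2}\epsilon^{-2})$ examples, without knowing $\sigma_0$ or $\zeta$. No learner can improve this by more than logarithmic factors.
\item We prove an online guarantee for adversarial inputs. The same posterior estimator serves every link, every margin, and every class-conditional offset, and the offset is needed only at test time.
\item We give a variant whose complexity is polynomial in the dimension and only polylogarithmic in $1/\gamma$, or in the Lipschitz constant of the link. The bounds of \cite{ckmy,ckst} for this model are polynomial in these quantities.
\end{itemize}

\section{Related Work}

This section reviews the three lines of work on which we build.

\paragraph{Massart noise}
In \cite{dgt}, the authors give the first efficient distribution-free learner for halfspaces with error $\eta+\epsilon$, where $\eta$ bounds the noise rate. In \cite{ckmy}, the authors obtain a proper learner, introduce model \eqref{eq:glm}, and show how to distill a classifier into a halfspace. Their GLM learner can handle an unknown link and misspecification, at a much larger polynomial cost than that of \cite{ckst}. For a constant link, the rate $\tilde O(\gamma^{-2}\epsilon^{-2})$ is due independently to \cite{ckst} and \cite{dz}, and the online problem is studied in \cite{dktz}.

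\paragraph{Posterior estimation under label noise}
The $f$-PML objectives were introduced in \cite{fpml} and analyzed under label noise in \cite{source}. Shifting the decision threshold, or correcting a noisy posterior after training, also appears in \cite{natarajan,menon,zla}. Robustness of this kind depends on the model being trained: with a plain linear model, convex potentials can fail even under symmetric noise~\cite{ls}. Unknown links are treated by the Isotron~\cite{isotron} when the GLM holds exactly, and through omniprediction in \cite{ggks,hty}. These works control the squared loss or other convex losses.

\paragraph{Calibration}
Our estimator uses the fixed-point argument of defensive forecasting~\cite{vts,vovk} and deterministic calibration~\cite{kf}. The property it enforces is a relaxation of multicalibration~\cite{hkrr}. That threshold tests on a forecast can be met at a square-root rate, and can replace full calibration in decision making, is known from \cite{klst,okk}.

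\section{Posterior Maximization with Massart Noise}

Sec.~\ref{sec:pml} and \ref{sec:model} introduce the objective and the noise model. Sec.~\ref{sec:estimator} defines the posterior estimator, and Sec.~\ref{sec:robust} establishes the robustness of its decisions. Sec.~\ref{sec:proper} turns them into a halfspace. Sec.~\ref{sec:steep} treats very small margins, and Sec.~\ref{sec:comparison} compares the argument with earlier ones. Theorems are proved in the Appendix.

Throughout, $\x\in\R^d$, $\|\x\|\le1$, $y\in\{\pm1\}$, $\sign(0)=1$, $\gamma\in(0,1]$, and $\epsilon,\delta\in(0,1/2]$. The error of a classifier $H$ is $\err(H)=\Prob[H(\x)\ne y]$. Running times count operations on real numbers.

\subsection{Posterior Maximization}
\label{sec:pml}

We represent a binary posterior by its mean $m(\x)=\E[y|\x]$, so that the maximum a posteriori decision is $\sign(m(\x))$. Let $f$ be a strictly convex, differentiable generator, and let $F(p)=f(\frac{1+p}{2})+f(\frac{1-p}{2})$ on $[-1,1]$. For a normalized estimate $p$, the $f$-PML objective of one example is
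\begin{equation}
\label{eq:objective}
F(p)+(y-p)F'(p)=yT-F^*(T),
\end{equation}
where $T=F'(p)$ is the model's output and $F^*$ is the convex conjugate of $F$. The estimate is read off as $p=(F^*)'(T)$.

Two facts from \cite{source} guide the construction. First, the label enters \eqref{eq:objective} linearly. The derivative in $T$ is the residual $y-p$, whatever $f$ is. Second, suppose that positive labels are flipped with probability $e_0$ and negative ones with probability $e_1$, where $e_0+e_1<1$. The posterior then becomes
\begin{equation}
\label{eq:affine}
(1-e_0-e_1)\,m(\x)+b,\qquad b=e_1-e_0 .
\end{equation}
The factor does not affect the decision, and the offset $b$ can be subtracted after training.

\subsection{Noise Model}
\label{sec:model}

We work with one condition that covers both \eqref{eq:glm} and \eqref{eq:affine}.

\begin{definition}
\label{def:noise}
Let $b\in(-1,1)$, and let $\sigma:[0,1]\to\R$ be nondecreasing with $\sigma\le0$ on $[0,\gamma)$. The noise is \emph{$(b,\sigma,\gamma)$-monotone} if there is a unit vector $\w^*$ such that, with $z=\w^*\!\cdot\x$ and $m=m(\x)$,
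\begin{equation}
\label{eq:noise}
(m-b)\,z\ge\sigma(|z|)\,|z|\quad\text{almost surely.}
\end{equation}
\end{definition}

The definition does not require a margin. In its online version, each $\x_t$ may depend arbitrarily on the past, and \eqref{eq:noise} is required for $z_t=\w^*\!\cdot\x_t$ and $m_t=\E[y_t|\text{past},\x_t]$.

We measure a classifier by its corrected correlation, and compare this with the mean of the link:
\begin{equation}
C_b(H)\triangleq\E[(y-b)H(\x)],\qquad\bar\sigma\triangleq\E[\sigma(|z|)] .
\end{equation}
Note that $\err(H)=(1-C_0(H))/2$. For every $\gamma$, model \eqref{eq:glm} satisfies Definition~\ref{def:noise} with
\begin{equation}
\label{eq:embed}
b=0,\qquad\sigma(u)=\sigma_0(u)\mathbf 1[u\ge\gamma]-2\zeta .
\end{equation}

\subsection{Posterior Estimator}
\label{sec:estimator}

Fix the number of examples $n\ge2$. Let $L=\lceil\log_2(2\sqrt n)\rceil$, and divide $[-1,1]$ into cells of length $h=2^{1-L}\le n^{-1/2}$. We call a function \emph{$B$-regular} if it is continuous, linear on every cell, bounded by $B$ in absolute value, and of total variation at most $2B$.

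We discretize and rescale the objective by replacing $F'$ with the piecewise linear function $G$ that equals $F'((1-h)v)/F'(1-h)$ at each grid point $v$. This function is increasing and $1$-regular.

The model is a sum of affine functions, gated by its own estimate. The gates $\varphi_j$ are $(1-p)/2$, $(1+p)/2$, and one symmetric tent of height one on each dyadic subinterval of $[-1,1]$ of length at least $2h$. With $\bar\x=(\x,1)$ and $\Theta=(\theta_j)_j$, let
\begin{equation}
T_\Theta(\x,p)=\sum_j\varphi_j(p)\;\theta_j\cdot\bar\x .
\end{equation}
The read-out rule now involves $p$ on both sides. We define $p_\Theta(\x)$ as a point $p\in[-1,1]$ such that
\begin{equation}
\label{eq:fixed}
(y-p)\bigl(T_\Theta(\x,p)-G(p)\bigr)\le0\quad\text{for both }y=\pm1 .
\end{equation}
If $T_\Theta(\x,1)\ge G(1)$, we take $p=1$. Otherwise, if $T_\Theta(\x,-1)\le G(-1)$, we take $p=-1$. In the remaining case, bisection finds a cell where $T_\Theta-G$ changes sign, and a linear equation gives an exact zero. The cost is $O(dL^2)$.

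Training is gradient ascent on the discretized objective, with the gates held fixed in each step. Starting from $\Theta_1=0$, round $t$ computes $p_t=p_{\Theta_t}(\x_t)$ and updates
\begin{equation}
\label{eq:update}
\theta_j\leftarrow\theta_j+n^{-1/2}\,W_t\,(y_t-p_t)\,\varphi_j(p_t)\,\bar\x_t .
\end{equation}
The weights $W_t\in[0,1]$ equal one except in Sec.~\ref{sec:proper}. With unit weights, training uses none of $b$, $\sigma$ and $\gamma$. Theorem~\ref{thm:residual} states the stationarity that it achieves.

\begin{theorem}
\label{thm:residual}
For every sequence of examples and weights, every $B$-regular function $g$, and every $\mathbf v\in\R^{d+1}$,
\begin{equation}
\Bigl|\sum_{t=1}^nW_t(y_t-p_t)g(p_t)\,\mathbf v\cdot\bar\x_t\Bigr|\le4(L+2)B\|\mathbf v\|\sqrt n .
\end{equation}
\end{theorem}

The generator enters the proof only through the regularity of $G$. All our guarantees are therefore the same for every $f$, including the one that gives the cross-entropy.

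\subsection{Posterior Correction and Robustness Analysis}
\label{sec:robust}

At test time, given $b$, we draw $\xi$ uniformly from the cell $(v,v+h]$ that contains $b$, independently of the data, and predict
\begin{equation}
\label{eq:decision}
\hat y=\sign(p-\xi).
\end{equation}
This is the posterior correction of \cite{source}, with the threshold randomized within one cell. Its mean $r(p)=\E_\xi[\hat y]$ is $1$-regular.

Theorem~\ref{thm:pointwise} is the central step. It bounds the shortfall of the decision by a residual of the form that training controls.

\begin{theorem}
\label{thm:pointwise}
For all $b,\sigma,\gamma$ as in Definition~\ref{def:noise}, there is a $(1/\gamma)$-regular function $g$ with the following property. For all $m,z\in[-1,1]$ satisfying \eqref{eq:noise} and all $p\in[-1,1]$,
\begin{align}
\label{eq:pointwise}
(m-b)r(p)\ge{}&\sigma(|z|)-4h\notag\\
&+(m-p)\bigl(r(p)-z\,g(p)\bigr).
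\end{align}
\end{theorem}

Up to discretization and clipping, $g(p)=1/\sigma^{-1}(|p-b|)$. The reason for this choice is that $\sigma(u)-a$ and $u-\sigma^{-1}(a)$ never have opposite signs, so that
\begin{equation}
(\sigma(u)-a)\,\frac{u}{\sigma^{-1}(a)}\ge\sigma(u)-a .
\end{equation}
The learner does not know $g$. However, $g$ is unimodal for every link, and Theorem~\ref{thm:residual} covers all such functions at once. Combining the two theorems gives the online guarantee.

\begin{theorem}
\label{thm:online}
Under $(b,\sigma,\gamma)$-monotone noise with adversarial inputs, the predictions \eqref{eq:decision} satisfy
\begin{equation}
\E\Bigl[\frac1n\sum_{t=1}^n(y_t-b)\hat y_t\Bigr]\ge\E\Bigl[\frac1n\sum_{t=1}^n\sigma(|z_t|)\Bigr]-\Delta_n ,
\end{equation}
where $\Delta_n=(8L+20)/(\gamma\sqrt n)$. For i.i.d.\ examples and a uniformly random round $t$, the classifier $H=\sign(p_{\Theta_t}(\cdot)-\xi)$ satisfies $\E[C_b(H)]\ge\bar\sigma-\Delta_n$.
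\end{theorem}

Corollary~\ref{cor:correction} applies this to labels that are corrupted a second time.

\begin{corollary}
\label{cor:correction}
Let i.i.d.\ data with $(0,\sigma,\gamma)$-monotone noise be further corrupted with rates $e_0,e_1$ before training. Let $H$ use an estimate $\hat b\in(-1,1)$ of $b=e_1-e_0$, supplied at test time. With respect to the labels before this corruption,
\begin{equation}
\E[\err(H)]\le\frac{1-\bar\sigma}{2}+\frac{|\hat b-b|+\Delta_n/2}{1-e_0-e_1}.
\end{equation}
\end{corollary}

To see this, let $\alpha=1-e_0-e_1$. By \eqref{eq:affine}, the training labels have $(\hat b,\alpha\sigma-|\hat b-b|,\gamma)$-monotone noise. On these labels, $C_{\hat b}(H)\le C_b(H)+|\hat b-b|$ and $C_b(H)=\alpha(1-2\err(H))$. Theorem~\ref{thm:online} then gives the claim. An error in the offset is thus not amplified by $1/\gamma$.

\subsection{Learning a Halfspace}
\label{sec:proper}

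To output a halfspace, we train a vector $\w_t$ together with the estimator, starting from $\w_1=0$. Let $o_t=\w_t\cdot\x_t$, let $S_t$ be $o_t$ clipped to $[-1,1]$, and let $r_t=r(p_t)$. Since $S_t$ lies between $o_t$ and $r_t$, there is $\rho_t\in[0,1]$ with
\begin{equation}
\label{eq:split}
S_t=\rho_to_t+(1-\rho_t)r_t .
\end{equation}
We take $\rho_t=1$ if $|o_t|\le1$, and $\rho_t=(S_t-r_t)/(o_t-r_t)$ otherwise. The example is shared in these proportions. The estimator receives the weight $W_t=1-\rho_t$, and
\begin{equation}
\label{eq:student}
\w_{t+1}=\w_t+\frac{\mathbf q_t}{2\gamma\sqrt n},\qquad\mathbf q_t=\rho_t(y_t-b)\x_t .
\end{equation}
The value $S_t$ is the mean prediction of the halfspace $\sign(\w_t\cdot\x-\xi')$ for $\xi'$ uniform on $[-1,1]$. The output is selected among these halfspaces by validation.

\begin{theorem}
\label{thm:proper}
Assume i.i.d.\ data with $(b,\sigma,\gamma)$-monotone noise, where $b$ and $\gamma$ are given and $\sigma$ is unknown.
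\begin{enumerate}
\item[(i)] From
\begin{equation}
\label{eq:samples}
O\!\left(\frac{\log^2(1/(\gamma\epsilon))+\log(1/\delta)}{\gamma^2\epsilon^2}\right)
\end{equation}
examples, and in time $\tilde O(d\gamma^{-2}\epsilon^{-2}+d\epsilon^{-3})$, one can find an affine halfspace $H$ such that $C_b(H)\ge\bar\sigma-\epsilon$ with probability at least $1-\delta$.
\item[(ii)] If also $|z|\ge\gamma$ and $(m-b)z\ge0$ almost surely, the halfspace can be taken through the origin.
\item[(iii)] If $\sigma$ is given, then in both cases $O(\gamma^{-2}\epsilon^{-2})$ examples suffice for $\E[C_b(H)]\ge\bar\sigma-\epsilon$.
\end{enumerate}
\end{theorem}

\subsection{Small Margins and Steep Links}
\label{sec:steep}

The bounds above do not depend on the dimension, but they are not useful when $\gamma$ is exponentially small. For this regime we precondition the gradient steps, separately at each level of the estimate, and scale down examples of high leverage. The estimator is specified in the Appendix.

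\begin{theorem}
\label{thm:steep}
Given $\gamma$ and $\epsilon$, there is a horizon
\begin{equation}
\label{eq:steep}
n=O\bigl(d^2\epsilon^{-5}\log^2(d/(\gamma\epsilon))\bigr)
\end{equation}
and an estimator, trained without $b$ or $\sigma$, for which Theorem~\ref{thm:online} holds with $\epsilon$ in place of $\Delta_n$. Each round takes time $O(d^2/\epsilon)$.
\end{theorem}

\subsection{Comparison with Related Work}
\label{sec:comparison}

The learner of \cite{ckst} weights each example by the inverse of its margin under the current vector, plus a shift. For a general link, its analysis needs a shift of order $\epsilon\gamma$. The weights are then as large as $1/(\epsilon\gamma)$, which accounts for the additional factor $\epsilon^{-2}$. Our weight $g$ depends on the estimated posterior instead, and never exceeds $1/\gamma$. It appears only in the analysis, so the link need not be known. Moreover, Theorem~\ref{thm:pointwise} allows negative links, which is why misspecification needs no separate treatment.

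The proof of Theorem~\ref{thm:residual} is the argument of \cite{vts,vovk} for a multiscale feature map. Theorem~\ref{thm:proper}(ii) combines the distillation idea of \cite{ckmy} with the inverse-margin weight of \cite{ckst}. Theorem~\ref{thm:steep} uses the log-determinant potential of second-order online learning~\cite{sop}, with a scaling step in the spirit of outlier removal~\cite{dv}. The steps that we believe to be new are Theorem~\ref{thm:pointwise} and its combination with the sharing rule \eqref{eq:split}.

\section{Results}

We now return to model \eqref{eq:glm} and compare the resulting guarantees with earlier ones in Tab.~\ref{tab:comparison}.

\paragraph{Upper bounds}
Corollary~\ref{cor:glm}(i) answers the three questions of \cite{ckst}.

\begin{corollary}
\label{cor:glm}
Assume \eqref{eq:glm}, with $\sigma_0$ and $\zeta$ unknown.
\begin{enumerate}
\item[(i)] If $|\w^*\!\cdot\x|\ge\gamma$ almost surely, the number of examples in \eqref{eq:samples} suffices to find efficiently, with probability at least $1-\delta$, a halfspace of error at most $\opt+\zeta+\epsilon$. When $\zeta=0$, it can be taken through the origin.
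\item[(ii)] With no margin, if $\sigma_0(u)\le\Lambda u$ for a given $\Lambda\ge1$, an affine halfspace with this error can be found from $\tilde O(\Lambda^2\epsilon^{-4})$ examples.
\item[(iii)] In both settings, expected error at most $\opt+\zeta+\epsilon$ is attainable from the number of examples in \eqref{eq:steep}, where $\gamma=\epsilon/\Lambda$ in the second setting.
\end{enumerate}
\end{corollary}

Indeed, for the link \eqref{eq:embed} we have $(1-\bar\sigma)/2=\opt+\zeta$ in the first setting. In the second, $(1-\bar\sigma)/2\le\opt+\zeta+\Lambda\gamma/2$, and we take $\gamma=\epsilon/\Lambda$. Theorems~\ref{thm:proper} and \ref{thm:steep} add at most $\epsilon/2$ to the error.

\begin{table}[t]
\caption{Efficient learners for Massart GLMs with margin $\gamma$. Logarithmic factors are omitted, and $\Lambda$ is the Lipschitz constant of the link.}
\label{tab:comparison}
\centering
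\begin{tabular}{lccc}
\toprule
Method & Examples & Unknown link & $\zeta>0$\\
\midrule
\cite{ckmy} & $\mathrm{poly}(\Lambda,1/\gamma,1/\epsilon)$ & yes & yes\\
\cite{ckst} & $\gamma^{-2}\epsilon^{-4}$ & no & no\\
\midrule
Cor.~\ref{cor:glm}(i) & $\gamma^{-2}\epsilon^{-2}$ & yes & yes\\
Cor.~\ref{cor:glm}(iii) & $d^2\epsilon^{-5}$ & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Optimality}
The standard hypercube argument (see, e.g., \cite{mn}) gives a matching lower bound, which we include for completeness.

\begin{theorem}
\label{thm:lower}
Let $\epsilon\le1/16$, $d\ge k=\lfloor\gamma^{-2}\rfloor$, $\zeta=0$, and $\sigma_0(u)=8\epsilon\min\{u/\gamma,1\}$. For every learner that uses at most $k/(512\epsilon^2)$ examples, there is an instance of \eqref{eq:glm} with margin $\gamma$ on which $\E[\err(H)]\ge\opt+2\epsilon$ and $\Prob[\err(H)>\opt+\epsilon]\ge1/7$.
\end{theorem}

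This link has Lipschitz constant $8\epsilon/\gamma$. Hence, in the worst case over links and dimensions, parts (i) and (ii) of Corollary~\ref{cor:glm} are optimal up to logarithmic factors, and Theorem~\ref{thm:proper}(iii) is optimal up to a constant. This holds even among learners with unlimited computation.

\section{Conclusions}

Posterior maximization remains robust when the noisy posterior cannot be learned. It suffices that the residual of the estimate be nearly uncorrelated with affine functions of the input, weighted by functions of bounded variation of the estimate. This determines the sample complexity of efficiently learning Massart GLMs with a margin up to logarithmic factors, also for unknown and misspecified links. The learner of Theorem~\ref{thm:steep} does not output a halfspace, and we do not claim that its exponents are optimal.

\newpage
\onecolumn
\appendix[Proofs]

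\subsection{Proof of Theorem \ref{thm:residual}}

\begin{proof}
The tents come in $L$ generations, and at most one tent of each generation is nonzero at a given $p$. Hence $\sum_j\varphi_j(p)^2\le L+1$.

A $B$-regular function has the Faber--Schauder expansion $g=\sum_jc_j\varphi_j$. The first two coefficients are $g(-1)$ and $g(1)$. The coefficient of the tent on $[l,l']$ is $g(\frac{l+l'}{2})-\frac{g(l)+g(l')}{2}$, whose absolute value is at most half the variation of $g$ on $[l,l']$. The absolute values in one generation therefore sum to at most $B$, and
\begin{equation}
\label{eq:coeff}
\sum_jc_j^2\le(L+2)B^2 .
\end{equation}
Applying this to $G$, and placing the coefficients in the constant coordinate, we obtain $\Theta^G$ with $T_{\Theta^G}(\x,p)=G(p)$ and $\|\Theta^G\|^2\le L+2$. Since $|y_t-p_t|\le2$ and $\|\bar\x_t\|^2\le2$, the update \eqref{eq:update} gives
\begin{equation}
\|\Theta_{t+1}-\Theta^G\|^2\le\|\Theta_t-\Theta^G\|^2+\frac{2W_t}{\sqrt n}(y_t-p_t)\bigl(T_{\Theta_t}(\x_t,p_t)-G(p_t)\bigr)+\frac{8(L+1)}{n}.
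\end{equation}
The middle term is nonpositive by \eqref{eq:fixed}. Thus $\|\Theta_{n+1}-\Theta^G\|^2\le9(L+2)$, and $\|\Theta_{n+1}\|\le4\sqrt{L+2}$. The sum in the theorem equals $\sqrt n\sum_jc_j\,\mathbf v\cdot\theta_j$, evaluated at $\Theta_{n+1}$. The Cauchy--Schwarz inequality and \eqref{eq:coeff} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pointwise}}

\begin{proof}
For $a\ge0$, let $\tau(a)=\inf\{u\in[\gamma,1]:\sigma(u)\ge a\}$, with $\tau(a)=1$ if the set is empty. The function $\omega=1/\tau$ is nonincreasing, with values in $[1,1/\gamma]$. For $u\in[0,1]$,
\begin{equation}
\label{eq:omega}
\sigma(u)<a\ \Longrightarrow\ u\,\omega(a)\le1,\qquad\qquad\sigma(u)\ge a>0\ \Longrightarrow\ u\,\omega(a)\ge1 .
\end{equation}
The first implication holds because $\sigma$ is nondecreasing. The second holds because $\sigma(u)>0$ forces $u\ge\gamma$.

Let $g$ be the piecewise linear function that equals $\omega(|v-b|+h)$ at each grid point $v$. It is unimodal with values in $[0,1/\gamma]$, so it is $(1/\gamma)$-regular.

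Write $u=|z|$, $s=\sigma(u)$ and $a=|p-b|$. Both endpoints $v$ of a cell containing $p$ satisfy $a\le|v-b|+h\le a+2h$. Therefore $\omega(a+2h)\le g(p)\le\omega(a)$. By \eqref{eq:noise},
\begin{equation}
\label{eq:drift}
(m-p)z=(m-b)z-(p-b)z\ge(s-a)u .
\end{equation}
We distinguish three cases, using \eqref{eq:omega} in the first two.
\begin{itemize}
\item If $s<a$, then $ug(p)\le1$, and so $(s-a)ug(p)\ge s-a$.
\item If $s\ge a+2h$, then $ug(p)\ge1$, and again $(s-a)ug(p)\ge s-a$.
\item If $a\le s<a+2h$, then $(s-a)ug(p)\ge0\ge s-a-2h$.
\end{itemize}
In all cases,
\begin{equation}
\label{eq:a}
a\ge s-2h-(m-p)\,z\,g(p).
\end{equation}
Outside the cell that contains $b$ we have $(p-b)r(p)=a$, and inside it we have $a\le h$. Hence
\begin{equation}
\label{eq:r}
(p-b)r(p)\ge a-2h .
\end{equation}
Substituting \eqref{eq:r} and then \eqref{eq:a} into $(m-b)r(p)=(m-p)r(p)+(p-b)r(p)$ yields \eqref{eq:pointwise}.
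\end{proof}

\subsection{Proof of Theorem \ref{thm:online}}

\begin{proof}
Let $g$ be as in Theorem~\ref{thm:pointwise}, and let $R_t=(y_t-p_t)(r(p_t)-z_tg(p_t))$. We apply Theorem~\ref{thm:residual} to $r$ with $\mathbf v=(\mathbf 0,1)$, and to $g$ with $\mathbf v=(\w^*,0)$. For any weights, this gives
\begin{equation}
\label{eq:R}
\sum_{t=1}^nW_tR_t\ge-\frac{8(L+2)\sqrt n}{\gamma}.
\end{equation}
Let $\E_t$ denote expectation given the past and $\x_t$. These determine $p_t$, so \eqref{eq:pointwise} reads
\begin{equation}
\label{eq:teacher}
\E_t[(y_t-b)\hat y_t]=(m_t-b)r(p_t)\ge\sigma(|z_t|)-4h+\E_t[R_t].
\end{equation}
We average over $t$, take expectations, and use \eqref{eq:R} with $W_t=1$. Since $4h\le4/(\gamma\sqrt n)$, the first claim follows. For i.i.d.\ data, $(\x_t,y_t)$ is independent of $\Theta_t$, which gives the second.
\end{proof}

\subsection{Proof of Theorem \ref{thm:proper}}

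\begin{proof}
Let $\nu=1/(2\gamma\sqrt n)$. Suppose that $\w_{t+1}=\w_t+\nu\mathbf q_t$ with $\|\mathbf q_t\|\le2$, and let $\|\w\|\le1/\gamma$. Expanding $\|\w_{t+1}-\w\|^2$ and summing gives the usual regret bound
\begin{equation}
\label{eq:regret}
\sum_{t=1}^n\mathbf q_t\cdot(\w-\w_t)\le\frac{1}{2\nu\gamma^2}+2\nu n=\frac{2\sqrt n}{\gamma}.
\end{equation}
For each of (i) and (ii), we construct variables $V_t$ such that the mean prediction $S_t$ of the halfspace of round $t$ satisfies
\begin{equation}
\label{eq:V}
(m_t-b)S_t\ge\sigma(|z_t|)-4h+\E_t[V_t],\qquad|V_t|\le\frac{10}{\gamma},\qquad\sum_{t=1}^nV_t\ge-\frac{(8L+20)\sqrt n}{\gamma}.
\end{equation}

\emph{Affine halfspaces.}
Let $u_0=\inf\{u\in[\gamma,1]:\sigma(u)>0\}$, with $u_0=1$ if the set is empty. Then $\sigma(u)(u-u_0)\ge0$ on $[0,1]$, so \eqref{eq:noise} implies
\begin{equation}
\label{eq:u0}
(m_t-b)z_t/u_0\ge\sigma(|z_t|).
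\end{equation}
Define $V_t=(1-\rho_t)R_t+\mathbf q_t\cdot(\w_t-\w^*/u_0)$. By \eqref{eq:split},
\begin{equation}
(m_t-b)S_t=\E_t\bigl[\mathbf q_t\cdot(\w_t-\w^*/u_0)\bigr]+\rho_t(m_t-b)z_t/u_0+(1-\rho_t)(m_t-b)r_t .
\end{equation}
Bounding the last two terms by \eqref{eq:u0} and \eqref{eq:teacher} proves the first part of \eqref{eq:V}. We have $|R_t|\le4/\gamma$, and \eqref{eq:split} gives $\rho_t|o_t|\le2$. Thus $|V_t|\le4/\gamma+4+2/\gamma\le10/\gamma$. The third part follows from \eqref{eq:R} with $W_t=1-\rho_t$ and from \eqref{eq:regret}.

\emph{Halfspaces through the origin.}
Under the assumptions of (ii), we keep $W_t=1$ and use in \eqref{eq:student}
\begin{equation}
S_t=\sign(o_t),\qquad\pi_t=\frac{1-S_tr_t}{2}\in[0,1],\qquad\mathbf q_t=\frac{\pi_t(y_t-b)\x_t}{1+|o_t|}.
\end{equation}
The assumptions give $(m_t-b)z_t/\gamma\ge|m_t-b|\ge-(m_t-b)S_t$. Since $o_t=S_t|o_t|$,
\begin{equation}
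\E_t\bigl[\mathbf q_t\cdot(\w^*/\gamma-\w_t)\bigr]=\pi_t\frac{(m_t-b)(z_t/\gamma-o_t)}{1+|o_t|}\ge-\pi_t(m_t-b)S_t=\frac{(m_t-b)(r_t-S_t)}{2}.
\end{equation}
Define $V_t=R_t+2\mathbf q_t\cdot(\w_t-\w^*/\gamma)$. The first part of \eqref{eq:V} follows from the last display and \eqref{eq:teacher}. Also, $|V_t|\le4/\gamma+4(|o_t|+1/\gamma)/(1+|o_t|)\le8/\gamma$. The third part again follows from \eqref{eq:R} and \eqref{eq:regret}.

\emph{Selection of the output.}
Let $H_t$ be the halfspace of round $t$, and let $K_t$ be $C_b(H_t)$, averaged over $\xi'$ in the affine case. Let $\mathcal F_{t-1}$ be generated by the first $t-1$ examples. Averaging \eqref{eq:V} over $\x_t$ gives $K_t\ge\bar\sigma-4h+\E[V_t|\mathcal F_{t-1}]$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/3$,
\begin{equation}
\frac1n\sum_{t=1}^nK_t\ge\bar\sigma-\frac{8L+24+10\sqrt{2\log(3/\delta)}}{\gamma\sqrt n}.
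\end{equation}
For a suitable $n$ of order \eqref{eq:samples}, the right-hand side is at least $\bar\sigma-\epsilon/3$.

Since $|C_b|\le2$, a uniformly random pair $(t,\xi')$ then gives $C_b(H_t)\ge\bar\sigma-2\epsilon/3$ with probability at least $\epsilon/13$. We draw $J=\lceil13\epsilon^{-1}\log(3/\delta)\rceil$ pairs. One of them has this property except with probability $\delta/3$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(J/\delta))$ fresh examples estimate all $J$ correlations within $\epsilon/6$, except with probability $\delta/3$. The candidate with the best estimate satisfies $C_b\ge\bar\sigma-\epsilon$. Training takes time $O(ndL^2)$, and validation takes time $\tilde O(d\epsilon^{-3})$. This proves (i) and (ii).

\emph{Known link.}
The function $g$ of Theorem~\ref{thm:pointwise} does not depend on $\w^*$, so it is now available to the learner. We replace the model by
\begin{equation}
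T_\Theta(\x,p)=\Theta\cdot\Phi(\x,p),\qquad\Phi(\x,p)=\bigl(\gamma g(p)\x,\ r(p),\ G(p)\bigr),
\end{equation}
and update $\Theta$ by $n^{-1/2}W_t(y_t-p_t)\Phi(\x_t,p_t)$. Here $\|\Phi\|^2\le3$, and $\Theta^G$ is the last coordinate vector. The proof of Theorem~\ref{thm:residual} gives $\|\Theta_{n+1}\|\le1+\sqrt{13}<5$. The right-hand side of \eqref{eq:R} thus improves to $-10\sqrt n/\gamma$, and $\sum_tV_t\ge-14\sqrt n/\gamma$. A single random pair $(t,\xi')$ gives $\E[C_b(H_t)]\ge\bar\sigma-18/(\gamma\sqrt n)$, which proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:steep}}

\begin{proof}
\emph{The estimator.}
We use a grid $\mathcal V$ whose spacing $h$ is a power of two in $(\epsilon/18,\epsilon/9]$, and define $G$ and $r$ on this grid. Note that $|\mathcal V|\le3/h$. For $v\in\mathcal V$, let $\psi_v(p)=\max\{0,1-|p-v|/h\}$, so that $\sum_v\psi_v=1$. Set
\begin{equation}
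D=d\log(1+n/\gamma^2),\qquad Q=32D/h,\qquad\kappa=h/\sqrt Q ,
\end{equation}
and choose $n\ge2$ with $n\ge Q^2/h^3$. There is such an $n$ of order \eqref{eq:steep}. We write $\|\x\|_A^2=\x^\top A\x$.

Each grid point stores $\theta_v\in\R^d$, $c_v\in\R$ and a matrix $A_v$, which are initially $\mathbf 0$, $0$ and $\gamma^2I$. For an input $\x$, let $\lambda_v=\min\{1,\kappa/\|\x\|_{A_v^{-1}}\}$, with $\lambda_v=1$ if $\x=\mathbf 0$, and let
\begin{equation}
T(\x,p)=\sum_v\psi_v(p)\bigl(\sqrt n\,\lambda_v\theta_v^\top A_v^{-1}\x+c_v\bigr).
\end{equation}
This is piecewise linear in $p$, so we find $p$ satisfying \eqref{eq:fixed} as before. After observing $y$, we update
\begin{equation}
\theta_v\leftarrow\theta_v+\psi_v(p)(y-p)\lambda_v\x,\qquad c_v\leftarrow c_v+\frac{\psi_v(p)(y-p)}{\sqrt n},\qquad A_v\leftarrow A_v+\psi_v(p)\lambda_v^2\x\x^\top .
\end{equation}
Rank-one updates of the inverses give the stated running time. Let $\psi_{tv}$ and $\lambda_{tv}$ denote the values in round $t$.

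\emph{The potential.}
Let $\ell_{tv}=\psi_{tv}\lambda_{tv}^2\|\x_t\|^2_{A_v^{-1}}\le\kappa^2\le1$, computed before the update. The update multiplies $\det A_v$ by $1+\ell_{tv}$, and $A_v\preceq(\gamma^2+n)I$ throughout. Since $\ell\le2\log(1+\ell)$ on $[0,1]$, we get $\sum_{t,v}\ell_{tv}\le6D/h$. When $\lambda_{tv}<1$ we have $\ell_{tv}=\psi_{tv}\kappa^2$, and so
\begin{equation}
\label{eq:clipped}
\sum_{t,v}\psi_{tv}\mathbf 1[\lambda_{tv}<1]\le\frac{6D}{h\kappa^2}\le\frac{Q^2}{h^2}.
\end{equation}
Let $\Psi=\sum_v\bigl(\|\theta_v\|^2_{A_v^{-1}}+(c_v-G(v))^2\bigr)$. The matrices $A_v^{-1}$ only decrease, so round $t$ increases $\Psi$ by at most
\begin{equation}
\frac{2}{\sqrt n}(y_t-p_t)\bigl(T(\x_t,p_t)-G(p_t)\bigr)+4\sum_v\ell_{tv}+\frac4n .
\end{equation}
The first term is nonpositive. Hence $\Psi\le3/h+24D/h+4\le Q$ on every sequence.

\emph{An upper bound on the residuals.}
Write $u_t=|z_t|$, $s_t=\sigma(u_t)$ and $a_t=|p_t-b|$. With $\omega$ as in \eqref{eq:omega}, define
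\begin{equation}
\bar a_v=|v-b|+2h,\qquad U_{tv}=\lambda_{tv}u_t\,\omega(\bar a_v)\ge0 .
\end{equation}
Before the update of round $t$, the Cauchy--Schwarz inequality gives $\lambda_{tv}u_t\le\kappa\|\w^*\|_{A_v}$. The update adds $\psi_{tv}(\lambda_{tv}u_t)^2$ to $\|\w^*\|^2_{A_v}$. It therefore adds at most $\kappa\psi_{tv}\lambda_{tv}u_t/2$ to $\|\w^*\|_{A_v}$, whose initial value is $\gamma$. Using $\omega\le1/\gamma$, we obtain at the end of training
\begin{equation}
\label{eq:upper}
\sum_t\psi_{tv}(y_t-p_t)\lambda_{tv}z_t\,\omega(\bar a_v)=\omega(\bar a_v)\,\theta_v\cdot\w^*\le\omega(\bar a_v)\sqrt Q\,\|\w^*\|_{A_v}\le\sqrt Q+\frac h2\sum_t\psi_{tv}U_{tv}.
\end{equation}

\emph{A lower bound on their conditional means.}
If $\psi_{tv}>0$, then $a_t+h\le\bar a_v\le a_t+3h$. By \eqref{eq:omega}, we have $(s_t-\bar a_v)U_{tv}\ge s_t-\bar a_v$ unless both $s_t\ge\bar a_v$ and $\lambda_{tv}<1$. In that case the left-hand side is nonnegative, while $s_t\le2$ by \eqref{eq:noise}. Together with \eqref{eq:drift}, this gives
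\begin{equation}
\label{eq:lowerdrift}
(m_t-p_t)\lambda_{tv}z_t\,\omega(\bar a_v)\ge(s_t-\bar a_v)U_{tv}+hU_{tv}\ge s_t-a_t-3h-2\cdot\mathbf 1[\lambda_{tv}<1]+hU_{tv}.
\end{equation}
All variables are bounded, and all factors other than $y_t$ are determined before $y_t$ is drawn. We may therefore replace $y_t$ by $m_t$ in the expectation of \eqref{eq:upper}. We sum over $v$ and apply \eqref{eq:lowerdrift} and \eqref{eq:clipped}. The terms $hU_{tv}$ absorb the last term of \eqref{eq:upper}, which leaves
\begin{equation}
\label{eq:sa}
\E\sum_t(s_t-a_t)\le3hn+\frac{2Q^2}{h^2}+\frac{3\sqrt Q}{h}\le6hn .
\end{equation}

\emph{The decision.}
Since $r=\sum_vr(v)\psi_v$ and $|G|\le1$,
\begin{equation}
\Bigl|\sum_t(y_t-p_t)r(p_t)\Bigr|\le\sqrt n\sum_v|c_v|\le\sqrt{n|\mathcal V|}\bigl(\sqrt Q+\sqrt{|\mathcal V|}\bigr)\le4\sqrt{nQ/h}\le hn .
\end{equation}
Combining this with \eqref{eq:r} and \eqref{eq:sa} gives $\E\sum_t(y_t-b)r(p_t)\ge\E\sum_ts_t-9hn$, and $9h\le\epsilon$. The statement for i.i.d.\ data follows as in Theorem~\ref{thm:online}.
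\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $\beta=8\epsilon\le1/2$, and let $\x$ be uniform on the first $k$ basis vectors $\mathbf e_i$. For $\varsigma\in\{\pm1\}^k$, set $\w^*=k^{-1/2}\sum_i\varsigma_i\mathbf e_i$ and $m(\mathbf e_i)=\beta\varsigma_i$. This instance has margin at least $\gamma$ and satisfies \eqref{eq:glm} with equality. Moreover,
\begin{equation}
\err(H)-\opt=\frac\beta k\,\bigl|\{i:H(\mathbf e_i)\ne\varsigma_i\}\bigr|\in[0,8\epsilon].
\end{equation}
If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of $n$ examples is
\begin{equation}
\frac nk\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4n\beta^2}{k}\le\frac12 .
\end{equation}
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\varsigma$, each sign is thus predicted wrongly with probability at least $1/4$. Some $\varsigma$ therefore has expected excess error at least $\beta/4=2\epsilon$. Since the excess error never exceeds $8\epsilon$, it exceeds $\epsilon$ with probability at least $1/7$.
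\end{proof}

\end{document}
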